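# The Community Vector Inside the Geometric Bulk: a Transition at Degree $N^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Péché and Perchet showed that the second eigenvector of a stochastic block model still detects the communities after a Gaussian geometric graph is added, provided the community eigenvalue dominates the spectral radius $\mu$ of the perturbation. We ask what becomes of the community vector when it does not. The answer changes at degree $\mu\asymp N^{1/3}$. Above this scale, up to logarithms and for most parameters, the community vector is asymptotically a single eigenvector deep inside the spectrum. Below it, no eigenvector is correlated with the communities. At the critical scale we determine the limiting law of the overlaps, through a periodic equation on the orbits of a harmonic oscillator. This law interpolates between a Cauchy law and a point mass.

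## Introduction

The edges of a network may come from shared membership of a group or from closeness in a hidden space. Péché and Perchet [1] superpose the two mechanisms. There are $N$ vertices in two equal communities, encoded by $\sigma\in\{\pm N^{-1/2}\}^N$. The vertices have unobserved i.i.d. positions $X_i$ with law $\rho=\mathcal N(0,I_2)$. Given these, edges are independent, with
$$\mathbb P\{i\sim j\mid X\}=\kappa e^{-\gamma|X_i-X_j|^2}+\begin{cases}p_1&\text{if }\sigma_i=\sigma_j,\\ p_2&\text{otherwise.}\end{cases}$$
The spectrum of the adjacency matrix $A$ is governed by
$$\lambda_1=N\frac{p_1+p_2}2,\qquad\lambda_2=N\frac{p_1-p_2}2,\qquad\mu=\frac{\kappa N}{2\gamma}.$$
The first two numbers are the eigenvalues of the block model. The third is, asymptotically, the spectral radius of the geometric part. As in [1], we take all three of the same order, which is then the order of the degrees.

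The recovery results of [1] require $\lambda_2$ to lie beyond the geometric spectrum. For instance, weak recovery is proved when $\lambda_2\ge4\mu(1+\epsilon)$ and $\lambda_1$ is known. We consider the opposite situation: *if $\lambda_2<\mu$, does any eigenvector of $A$ still know the communities?*

Informative eigenvectors beyond the second were found by Avrachenkov, Bobu and Dreveton [2] in dense geometric block models on a torus. Avrachenkov, Sibemberg and Van Werde [3] treat general compact latent spaces. In both works the kernel has a fixed shape, so the informative eigenvalue competes with finitely many others. Kernels of shrinking range are left open in [3, Remark 3.4]. Casaburi and Vivo [4] study the crossing of a spike with the top eigenvalue of a Euclidean random matrix. Chakraborty and Luh [5] prove a transition at the spectral edge of band random graphs. Our question concerns the bulk, where a diverging number of geometric eigenvalues surround $\lambda_2$.

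Let $\lambda_2/\mu\to\tau\in(0,1)$, $\gamma\to\infty$ and $\mu\ge\ln^{30}N$. We obtain the following.

- If $\mu\ge N^{1/3}\ln^2N$, then for most values of $\lambda_2$, one eigenvector has correlation $1-o(1)$ with $\sigma$. Its rank is about $\gamma\ln^2(1/\tau)$.
- If $\mu\le3\kappa N^{1/3}$, every eigenvector has correlation $o(1)$ with $\sigma$.
- If $\mu\ll N^{1/3}$, the squared correlations form a Cauchy profile of half-width $\pi\kappa\tau\ln(1/\tau)$.
- If $\mu\asymp N^{1/3}$, the profile is given by the periodic equation (6) below. It has a bounded density when $\mu/N^{1/3}$ is small, and it acquires an atom when this ratio is large.

The exponent comes from pairing a Gaussian kernel with Gaussian positions. The population operator is then a function of the harmonic oscillator. Its eigenvalues form *shells*, with multiplicity of order $\sqrt\gamma$ and spacing of order $\mu/\sqrt\gamma$. Heuristically, sampling widens each shell by $\mu\gamma^{1/4}/\sqrt N$. The gaps that shelter $\sigma$ therefore close at $\gamma\asymp N^{2/3}$, that is, at $\mu\asymp N^{1/3}$.

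Several ideas are borrowed. Cauchy profiles of overlaps go back to Wigner [6]; see [7] for deformed Wigner matrices. The weighted resolvent bound of Lemma 2, and the use of an $L^4$ estimate to close a self-consistent equation, follow Black, Drogin and Hernández [8]. Averaging over periodic orbits is Weinstein's method [9], and (6) is analogous to the self-consistent Born approximation for Landau levels [10]. The Schur test in our stability argument is modelled on [11].

The main results are Theorems 11 and 13, in Section 2. They rest on the description of the geometric spectrum in Section 1. The technical lemmas are proved in the Appendix.

## 1 Spectral analysis of the geometric matrix inside its bulk

Throughout, $\kappa\in(0,1)$ is fixed, $\ell=\ln N$, and
$$\gamma\to\infty,\qquad\mu\ge\ell^{30},\qquad\lambda_2/\mu\to\tau,\qquad\lambda_1/\mu\to\tau_1,\qquad0<\tau<\tau_1<\infty.\tag{$H_1$}$$
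An estimate holds *w.o.p.* if, for every $m$, it holds with probability $1-O(N^{-m})$, with constants depending on $m$. Our integrands are bounded by powers of $N(1+\max_i|X_i|)$, so such exceptional events can be ignored in expectations. We write $u^\top v$ for the bilinear pairing, in $\mathbb C^N$ or in $L^2(\rho)$, and $\rho(x)$ for the Gaussian density.

The geometric matrix is $K_{ij}=\kappa e^{-\gamma|X_i-X_j|^2}$, diagonal included.

### 1.1 The shells

The operator $\mathsf N=\frac12(-\nabla^2+|u|^2)-1$ on $L^2(\mathbb R^2)$ has eigenvalues $n\ge0$, with multiplicity $n+1$. The kernels $\Phi_n$ of its spectral projections satisfy Mehler's formula: for $|t|<1$,
$$\sum_nt^n\Phi_n(u,v)=\frac1{\pi(1-t^2)}\exp\Big(-\frac{1-t}{1+t}\frac{|u+v|^2}4-\frac{1+t}{1-t}\frac{|u-v|^2}4\Big).\tag{1}$$
Define $b=e^{-h}\in(0,1)$ by $2\gamma(1-b)^2=b$, and put $\beta^2=\frac{1+b}{2(1-b)}$. Then $h\sim(2\gamma)^{-1/2}$ and $1/h\le\beta^2\le1/h+h$.

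Let $\Pi_n$ be the projection of $L^2(\rho)$ with kernel $\Psi_n(x,x')=\beta^2\Phi_n(\beta x,\beta x')/\sqrt{\rho(x)\rho(x')}$. Its range is the $n$-th shell. Taking $t=b$ in (1) gives the classical expansion [12, §4.3.1]
$$\kappa Ne^{-\gamma|x-x'|^2}=\sum_n\Lambda_n\Psi_n(x,x'),\qquad\Lambda_n=\mu b^{n+1}.$$
Eigenvalues $\Lambda_n$ of order $\mu$ are thus spaced at distances of order
$$\Delta:=h\mu\sim(\mu^3/\kappa N)^{1/2}.$$

Set $\Lambda=\sum_n\Lambda_n\Pi_n$ and $y_x=N^{-1/2}\sum_n\Lambda_n^{1/2}\Psi_n(\cdot,x)$. Then
$$y_x^\top y_{x'}=\kappa e^{-\gamma|x-x'|^2},\qquad N\int U(x)\,y_xy_x^\top\,\rho(dx)=\Lambda^{1/2}U\Lambda^{1/2}$$
for bounded $U$. Let $Y$ have rows $y_i^\top$, where $y_i=y_{X_i}$. Then $K=YY^\top$ has the same nonzero spectrum as $S=\sum_iy_iy_i^\top$, and $\mathbb ES=\Lambda$.

**Lemma 1.** *Let $k_n(x)=\|\Pi_ny_x\|^2$ and fix $C_0$. Uniformly in $n\le C_0/h$:*

1. *$\sup_xk_n(x)\le Ch$;*
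2. *$\big\|k_n-\kappa he^{|x|^2/2-hn}\mathbf 1_{|x|^2<2hn}\big\|_{L^2(\rho)}\le Ch^{7/6}$;*
3. *if also $n\ge1/(C_0h)$, then $\|\Pi_n\psi\|_{L^4(\rho)}\le Ch^{-1/6}\|\Pi_n\psi\|_{L^2(\rho)}$.*

**Lemma 2.** *W.o.p., $\|S-\Lambda\|\le C\sqrt{\mu\ell}$. Moreover, fix $c>0$ and let $z$ satisfy*
$$c\mu\le\operatorname{Re}z\le\mu,\qquad|\operatorname{Im}z|\le\mu,\qquad\delta(z):=\inf_n|z-\Lambda_n|\ge\max(\Delta/\ell,\ell^{9/4}).$$
*Put $D=|\Lambda-z|$. Then $\sup_xy_x^\top D^{-1}y_x\le C\ell/\mu$. W.o.p., $S-z$ is invertible and*
$$\big\|D^{1/2}\big[(S-z)^{-1}-(\Lambda-z)^{-1}\big]D^{1/2}\big\|\le C\ell/\sqrt{\delta(z)}.$$
*The same holds if one or two terms are removed from $S$.*

In particular $\|D^{1/2}(S-z)^{-1}D^{1/2}\|\le2$. Since $I+z(K-z)^{-1}=K(K-z)^{-1}=Y(S-z)^{-1}Y^\top$, for such $z$ we have, w.o.p. and for all $i$,
$$\big|[K(K-z)^{-1}]_{ii}\big|\le C\ell/\mu,\qquad\|K(K-z)^{-1}e_i\|\le C\sqrt{\ell/\delta(z)}.\tag{2}$$
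We also have $\int e^{-\gamma|x-x'|^2}\rho(dx')=(1+2\gamma)^{-1}e^{-\gamma|x|^2/(1+2\gamma)}$ and $te^{-\gamma t^2}\le Che^{-\gamma t^2/2}$. Bernstein's inequality then gives, w.o.p. and uniformly in $i$,
$$\sum_jK_{ij}=\mu\big(e^{-|X_i|^2/2}+o(1)\big),\quad\sum_jK_{ij}^2=\frac{\kappa\mu}2\big(e^{-|X_i|^2/2}+o(1)\big),\quad\sum_jK_{ij}|X_i-X_j|\le C\Delta.\tag{3}$$

### 1.2 The case where the shells are separated

**Proposition 3.** *Let $\mu\ge N^{1/3}\ell^2$, fix $c>0$, and put $d_N=\Delta/\sqrt\ell$. W.o.p., every eigenvalue of $K$ in $[c\mu,\mu]$ is within $d_N$ of some $\Lambda_n$.*

*Proof.* Here $d_N\ge c'\ell^{5/2}$. For each $t\in[c\mu,\mu]$ with $\delta(t)\ge d_N$, Lemma 2 gives $\|(S-t)^{-1}\|\le2/d_N$ w.o.p. Take a union bound over a $d_N/4$-net of these $t$. ∎

### 1.3 The case where the shells interact

We now let $\mu=O(N^{1/3})$. Let $n_0$ be the last index with $\Lambda_{n_0}\ge\lambda_2$, and assume
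$$\tau<1,\qquad\frac{\lambda_2}{\sqrt{2\gamma}}\to\omega\in[0,\infty),\qquad\Lambda_{n_0}-\lambda_2\to\varphi\in[0,\omega].\tag{$H_2$}$$
The two limits always exist along subsequences. The number $\omega$ is the spacing of the shells near $\lambda_2$, and $\omega^2=\tau^2\lim\mu^3/(\kappa N)$.

Put $r_0^2=2\ln(1/\tau)$ and
$$V(x)=\frac{\tau_1+(1-\kappa/2)e^{-|x|^2/2}}\tau-\kappa>0,\tag{4}$$
$$\Sigma(x)=\kappa\tau e^{|x|^2/2}\ln\Big|1-\frac{e^{-|x|^2/2}}\tau\Big|,\qquad\Gamma(x)=\pi\kappa\tau e^{|x|^2/2}\mathbf 1_{|x|<r_0}.$$
In Section 2, the potential $V$ will account for the randomness of the edges.

For $|x|<r_0$, let $\mathbb E_p$ denote the average over the circle $|p|^2=r_0^2-|x|^2$. Write $U_{x,p}(t)=U(x\cos t+p\sin t)$, and let $\overline U_{x,p}$ be its mean over a period. For $\zeta$ in the upper half-plane $\mathbb C_+$ and $U\in\mathcal C:=\{U\in L^2(\rho):\operatorname{Im}U\le0\}$, define
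$$\mathcal F[U](x)=\Sigma(x)+\Gamma(x)\,\mathbb E_p\cot\Big(\frac\pi\omega\big(\varphi-\zeta+\overline U_{x,p}\big)\Big).\tag{5}$$
When $\omega=0$, the cotangent is replaced by $i$. The limiting equation is
$$U=V-\mathcal F[U].\tag{6}$$

**Lemma 4.** *For $\operatorname{Im}\zeta$ large, $U\mapsto V-\mathcal F[U]$ is a contraction of $\mathcal C$. If $U_\zeta$ is its fixed point, then $\mathfrak u(\zeta)=\int U_\zeta\,d\rho$ extends analytically to $\mathbb C_+$. There is a probability measure $\nu_{\omega,\varphi}$ on $\mathbb R$ with*
$$\int\frac{\nu_{\omega,\varphi}(dt)}{t-\zeta}=\frac1{\mathfrak u(\zeta)-\zeta}.$$
*It has the following properties.*

1. *If $\omega=0$, it is the Cauchy law with half-width and centre*
$$\Gamma_0=\pi\kappa\tau\ln\frac1\tau,\qquad t_0=\frac{\tau_1+\frac12-\frac\kappa4}\tau-\kappa+\kappa\tau\operatorname{Re}\mathrm{Li}_2(1/\tau).$$
2. *If $\omega\le6\kappa\tau$, it has a density bounded by $2/(\pi\Gamma_0)$.*
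3. *If $\varphi/\omega\in(0,1)$ is fixed and $\omega$ is large, it has an atom of mass $1-O(1/\omega)$.*

Let $\mathbf V=\operatorname{diag}(V(X_i))$ and $G(z)=(K+\mathbf V-z)^{-1}$. The next result describes the spectrum on scale $1$, that is, on a fraction $1/\mu$ of its width.

**Proposition 5.** *Under $(H_1)$ and $(H_2)$, for fixed $\zeta\in\mathbb C_+$ and $z=\lambda_2+\zeta$,*
$$\frac1N\operatorname{Tr}G(z)=-\frac1z-\frac{\mathfrak u(\zeta)+o_{\mathbb P}(1)}{z^2}.$$

We begin with a priori bounds. Put $z_*=\lambda_2+i\ell^5$ and $G_*=(K-z_*)^{-1}$. By (2), $\|z_*G_*e_j+e_j\|\le C\ell^{-2}$. Combine this with (2) and the identity $G=G_*+G(z-z_*-\mathbf V)G_*$. W.o.p., for all $j$ and all $z$ on the segment from $\lambda_2+\zeta$ to $z_*$, we get
$$\|Ge_j\|\le C\ell^5/\mu,\qquad|zG_{jj}+1|\le C\ell^{10}/\mu.\tag{7}$$

The main task is to compute $m(z)=\mathbb EG_{11}(z)+1/z$. This takes three lemmas, all under $(H_1)$ and $(H_2)$. The first treats low degrees, using an exact identity that comes from translating all the points at once.

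**Lemma 6.** *If $\Delta\le\ell^{-16}$, then $z^2m(z)\to-\mathfrak u(\zeta)$.*

Near the critical scale we derive a finite-$N$ version of (6). For bounded $U\in\mathcal C$, let
$$R_U=\big(\Lambda+\lambda_2^{-1}\Lambda^{1/2}U\Lambda^{1/2}-z\big)^{-1},\qquad F[U](x)=\lambda_2\,y_x^\top R_Uy_x.$$
Write $\eta=\operatorname{Im}\zeta$, so that $\|R_U\|\le1/\eta$. For $\eta\ge1$ and $N$ large, Lemma 1(1) and the resolvent identity give
$$\mu\|R_Uy_x\|^2\le\frac C\eta\Big(1+\frac{\|U\|_\infty}\eta\Big)^2,\tag{8}$$
with $C$ independent of $x$, $U$ and $\zeta$.

**Lemma 7.** *If $\Delta\ge\ell^{-16}$, there are bounded functions $g=g_{N,\zeta}$ on $\mathbb R^2$, analytic in $\zeta\in\mathbb C_+$ and with $\operatorname{Im}g\ge0$, such that*
$$z^2m(z)=-\int(V-g)\,d\rho+o(1).$$
*For $\eta\ge1$ they also satisfy $\|g-F[V-g]\|_\infty\to0$.*

**Lemma 8.** *For fixed $U\in\mathcal C\cap C_c^\infty$ and fixed $\zeta$ with $\eta>1$, we have $F[U]\to\mathcal F[U]$ in $L^2(\rho)$.*

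*Proof of Proposition 5.* Deleting vertex $j$ changes $\operatorname{Tr}G$ by $(G^2)_{jj}/G_{jj}$, which is $O(\ell^{10}/\mu)$ by (7). By the Efron–Stein inequality, $N^{-1}\operatorname{Tr}G$ has standard deviation $O(\ell^{10}/(\mu\sqrt N))=o(\mu^{-2})$. So it suffices to prove $z^2m(z)\to-\mathfrak u(\zeta)$. By Lemma 6 and a passage to subsequences, we may assume $\Delta\ge\ell^{-16}$.

Fix $\zeta$ with $\eta\ge\eta_0$, where $\eta_0$ is a large constant, and put $U=V-g$. We have $|U_\zeta|\le C+|\Sigma|$, the imaginary part of $U_\zeta$ is bounded, and $\Sigma$ has only a logarithmic singularity. Truncating and mollifying therefore gives $U_0\in\mathcal C\cap C_c^\infty$ with
$$\|U_0\|_\infty\le2\eta^{5/4},\qquad\|U_0-U_\zeta\|_2\le Ce^{-c\eta^{5/4}}.$$
Here and below, the constants do not depend on $\zeta$.

Introduce the symmetric kernel $r_U(x,x')=\sqrt N\,y_x^\top R_Uy_{x'}$. The resolvent identity gives
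$$F[U](x)-F[U_0](x)=-\int r_U(x,\cdot)\,r_{U_0}(x,\cdot)\,(U-U_0)\,d\rho,$$
$$\operatorname{Im}F[U](x)=\lambda_2\eta\|R_Uy_x\|^2+\int|r_U(x,\cdot)|^2\operatorname{Im}g\,d\rho.$$
Moreover $\int|r_U(x,\cdot)|^2d\rho\le\mu\|R_Uy_x\|^2$. With $v=\operatorname{Im}g+\eta\lambda_2/\mu$, Lemma 7 therefore yields, for large $N$,
$$\int|r_U(x,\cdot)|^2v\,d\rho\le\operatorname{Im}F[U](x)\le v(x).$$
By Schur's test, the kernel $|r_U|^2$ has norm at most $1$ on $L^2(\rho)$. By (8), the kernel $|r_{U_0}|^2$ has norm at most $C\eta^{-1/2}\le1/4$. By Cauchy–Schwarz, $|r_Ur_{U_0}|$ has norm at most $1/2$. Hence
$$\|U-U_0\|_2\le\|V-F[U_0]-U_0\|_2+\tfrac12\|U-U_0\|_2+o(1).$$
Lemma 8 and the contraction property now give
$$\limsup_N\|U-U_\zeta\|_2\le5\|U_0-U_\zeta\|_2\le Ce^{-c\eta^{5/4}}.$$

The functions $\zeta\mapsto\int(V-g)\,d\rho$ have nonpositive imaginary part and are bounded at one point, so they form a normal family on $\mathbb C_+$. Let $\mathfrak u+f$ be a limit point. Then $|f(\zeta)|\le Ce^{-c\eta^{5/4}}$ for $\eta\ge\eta_0$. For every $M$, the function $e^{-iM\zeta}f(\zeta)$ is bounded on this half-plane. The Phragmén–Lindelöf principle gives $|f(\zeta)|\le Ce^{-M(\eta-\eta_0)}$, with $C$ independent of $M$. Thus $f\equiv0$, and Lemma 7 concludes the proof. ∎

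## 2 The community vector in the perturbed block model

### 2.1 The model

By exchangeability, we may take $\sigma$ uniform among balanced vectors and independent of $X$. Then $\mathbb E\sigma\sigma^\top\preceq I/(N-1)$. With $v_1=N^{-1/2}(1,\dots,1)^\top$, write
$$K_1=K+\lambda_1v_1v_1^\top,\qquad Q=K_1+\lambda_2\sigma\sigma^\top,\qquad A=Q+W-(\kappa+p_1)I.$$
Given $(X,\sigma)$, the symmetric matrix $W$ has zero diagonal and independent centred entries, with variances $s_{ij}=Q_{ij}(1-Q_{ij})$. We denote this conditional expectation by $\mathbb E'$. The matrix $T=\mathbb E'W^2$ is diagonal.

Let $\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $A$, with orthonormal eigenvectors $w_k$.

**Lemma 9.** *W.o.p., $\|W\|\le C\sqrt{\mu\ell}$ and $\|QWQ\|\le C\mu^2\sqrt\ell$. On the event (3), any matrix $M$ and vector $u$ determined by $(X,\sigma)$ satisfy*
$$\mu\,\mathbb E'\|MWu\|^2+\mathbb E'\|M(W^2-T)u\|^2\le C\mu^2\max_i\|Me_i\|^2\,\|u\|^2.$$

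We will also use that $\|Qe_i\|^2\le\sum_jQ_{ij}\le C\mu$ on the event (3).

### 2.2 The second eigenvector: the easy case

**Proposition 10.** *Under $(H_1)$, $|w_2^\top\sigma|$ tends in probability to $1$ if $\tau>1$, and to $0$ if $\tau<1$.*

*Proof.* We have $(A-\lambda_2)\sigma=(K+W-\kappa-p_1)\sigma$. Since $\mathbb E[\|K\sigma\|^2\mid X]\le\operatorname{Tr}K^2/(N-1)$, this vector has norm $o_{\mathbb P}(\mu)$. So $\sigma$ is asymptotically carried by eigenvalues $\lambda_2+o(\mu)$.

Lemmas 2 and 9 and Weyl's inequalities give $\theta_1\ge\lambda_1-o(\mu)$, $\theta_2\ge\mu-o(\mu)$ and $\theta_3\le\mu+o(\mu)$. If $\tau>1$, only $\theta_2$ can be close to $\lambda_2$. If $\tau<1$, it cannot. ∎

For the parameters simulated in [1, Figure 2], $\lambda_2=\mu$ corresponds to $\gamma\approx65$. The jump reported there is near $\gamma=60$.

### 2.3 Reconstruction from a bulk eigenvector when $\mu\ge N^{1/3}\ln^2N$

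**Theorem 11.** *Assume $(H_1)$ and $\mu\ge N^{1/3}\ell^2$. Let $J\subset(0,1)$ be a compact interval. There is a deterministic set $\mathcal E_N\subset J$, of Lebesgue measure $O(\ell^{-1/4})$ and depending only on $N,\gamma,\kappa,\lambda_1$, with the following property. If $\lambda_2/\mu\in J\setminus\mathcal E_N$ and $\theta_k$ is the eigenvalue closest to $\lambda_2$, then*
$$|w_k^\top\sigma|\to1\qquad\text{and}\qquad\frac k{\gamma\ln^2(1/\tau)}\to1$$
*in probability. In particular, the signs of $w_k$ misclassify $o_{\mathbb P}(N)$ vertices.*

*Proof.* **The exceptional set.** Call $t\in\mu J$ *good* if it is at distance at least $d_N$ from every $\Lambda_n$ and from the spectrum of $K_1$. By interlacing, $K_1$ has at most one eigenvalue in each of the $O(1/h)$ gaps of Proposition 3. So w.o.p. the points that are not good have measure at most $Cd_N/h=C\mu/\sqrt\ell$.

Let $\mathcal E_N$ be the set of $s\in J$ for which $\mu s$ fails to be good with probability more than $\ell^{-1/4}$. Its measure is $O(\ell^{-1/4})$, by Fubini's theorem and Markov's inequality. From now on we work on the event that $\lambda_2$ is good.

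**An approximate eigenvector.** Let $M=K_1(K_1-\lambda_2)^{-1}$ and $M_0=K(K-\lambda_2)^{-1}=Y(S-\lambda_2)^{-1}Y^\top$. Both have norm at most $C\mu/d_N$, and their difference has rank at most one. By Lemma 2 at $z=\lambda_2$,
$$\operatorname{Tr}|M_0|\le2\sum_iy_i^\top D^{-1}y_i\le CN\ell/\mu.$$
Since $\mu/d_N=\sqrt\ell/h\le CN\ell/\mu$, the same bound holds for $\operatorname{Tr}|M|$. Averaging over $\sigma$ gives
$$\sigma^\top M\sigma=O_{\mathbb P}(\ell/\mu),\qquad\|M\sigma\|^2=O_{\mathbb P}(\ell/d_N)=o_{\mathbb P}(1).$$
The vector $u=\sigma-M\sigma$ satisfies $(Q-\lambda_2)u=-\lambda_2(\sigma^\top M\sigma)\sigma$. Put $H=Q+W$ and $u'=u+Wu/\lambda_2$. Then $\|u'-\sigma\|=o_{\mathbb P}(1)$. By Lemma 9,
$$(H-\lambda_2)u'=(Q-\lambda_2)u+\lambda_2^{-1}(QW+W^2)u$$
has norm $O_{\mathbb P}(\ell)=o_{\mathbb P}(d_N)$.

**Isolation.** Let $v$ be a unit vector in the spectral subspace of $H$ for $[\lambda_2-d_N/2,\lambda_2+d_N/2]$. From $\lambda_2v=Qv+Wv-(H-\lambda_2)v$ and Lemma 9,
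$$\frac{\|QWv\|}{\lambda_2}\le\frac{\|QWQ\|+\|Q\|\,\|W\|\,(\|W\|+d_N)}{\lambda_2^2}=o(d_N).$$
The vector $v'=v-Wv/\lambda_2$ has norm $1+o(1)$, and
$$(Q-\lambda_2)v'=(H-\lambda_2)v-QWv/\lambda_2.$$
Hence $\|(Q-\lambda_2)v'\|<d_N\|v'\|$. By interlacing with $K_1$, the matrix $Q$ has at most one eigenvalue at distance less than $d_N$ from $\lambda_2$. The map $v\mapsto v'$ is injective, so by the min–max principle our subspace has dimension at most one.

The component of $u'$ orthogonal to this subspace has norm $o_{\mathbb P}(1)$. Since $A=H-(\kappa+p_1)I$, we obtain $|w_k^\top\sigma|\to1$ and $\theta_k=\lambda_2+O_{\mathbb P}(\ell)$.

**The rank.** By Weyl's inequalities, the eigenvalues of $A$ and $\Lambda$ agree up to an error $o(\mu)$ and an index shift of at most two. For fixed $s\in(0,1)$, the number of eigenvalues of $\Lambda$ above $s\mu$ is asymptotic to $\ln^2(1/s)/(2h^2)\sim\gamma\ln^2(1/s)$. ∎

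### 2.4 The overlaps when $\mu=O(N^{1/3})$

The edge noise $W$ is much larger in norm than the scale $1$ we wish to resolve. Near $\lambda_2$, however, it acts only through the potential (4).

**Lemma 12.** *Assume $(H_1)$ and $(H_2)$. Fix $\zeta\in\mathbb C_+$, and put $z=\lambda_2+\zeta$ and $\widetilde G=(Q+\mathbf V-z)^{-1}$. There are events $\Omega_N$ of probability tending to one, and numbers $\epsilon_N\to0$, such that every vector $v$ determined by $(X,\sigma)$ satisfies*
$$\mathbb E'\big[\mathbf 1_{\Omega_N}\|(A-z)^{-1}v-\widetilde Gv\|^2\big]\le\epsilon_N\|\widetilde Gv\|^2.$$

**Theorem 13.** *Under $(H_1)$ and $(H_2)$,*
$$\sum_k(w_k^\top\sigma)^2\,\delta_{\theta_k-\lambda_2}\longrightarrow\nu_{\omega,\varphi}\qquad\text{weakly, in probability.}$$
*Moreover, under $(H_1)$ with $\tau<1$:*

1. *If $\mu\le3\kappa N^{1/3}$, the maximum of $|w^\top\sigma|$ over all unit eigenvectors $w$ of $A$ tends to $0$ in probability.*
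2. *If $\mu\ll N^{1/3}$, the limit is the Cauchy law with centre $t_0$ and half-width $\Gamma_0$. Each bounded interval $I$ then contains $(\Gamma_0|I|/\pi+o_{\mathbb P}(1))\,N/\lambda_2^2$ of the points $\theta_k-\lambda_2$.*

*Proof.* Let $M=(K_1+\mathbf V-z)^{-1}$. A rank-one perturbation changes the trace of a resolvent by at most $1/\eta$, and $\mu^2/N\to0$. So Proposition 5 also holds for $M$ and for $\widetilde G$. In particular $\|M\|_{HS}^2=\operatorname{Im}\operatorname{Tr}M/\eta=O_{\mathbb P}(N/\mu^2)$.

The signs $\sqrt N\sigma_i$ are independent of $M$. Products of two distinct signs have mean $-1/(N-1)$, and products of four have mean $3/((N-1)(N-3))$. Expanding the square gives
$$\mathbb E\big[|\sigma^\top M\sigma-N^{-1}\operatorname{Tr}M|^2\,\big|\,X\big]\le C\|M\|_{HS}^2/N^2=o_{\mathbb P}(\mu^{-4}).$$
Therefore $1/(\sigma^\top M\sigma)=-z+\mathfrak u(\zeta)+o_{\mathbb P}(1)$. By the Sherman–Morrison formula,
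$$\sigma^\top\widetilde G\sigma=\frac1{\lambda_2+1/(\sigma^\top M\sigma)}\longrightarrow\frac1{\mathfrak u(\zeta)-\zeta}.$$
Lemma 12 transfers this limit to $\sigma^\top(A-z)^{-1}\sigma$. This is the Stieltjes transform at $\zeta$ of the measure in the statement, so weak convergence follows.

In case 1, every subsequence has a further subsequence satisfying $(H_2)$, with $\omega\le\sqrt{27}\,\kappa\tau<6\kappa\tau$. By Lemma 4 the limit has no atom. Hence the largest atom of the overlap measure tends to $0$.

In case 2 we have $\omega=0$, and Lemma 4 identifies the limit. Summing Lemma 12 over $v=e_1,\dots,e_N$ gives $\|(A-z)^{-1}\|_{HS}=(1+o_{\mathbb P}(1))\|\widetilde G\|_{HS}$. Therefore
$$\frac{\lambda_2^2}N\sum_k\frac\eta{|\theta_k-\lambda_2-\zeta|^2}\longrightarrow\eta+\Gamma_0.$$
By uniqueness in the Herglotz representation, $\frac{\lambda_2^2}N\sum_k\delta_{\theta_k-\lambda_2}$ converges vaguely to $\frac{\Gamma_0}\pi\,dt$. The term $\eta$ represents mass at infinity. ∎

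## Conclusion

The threshold $\lambda_2=\mu$ decides whether the *second* eigenvector is informative. When $\lambda_2<\mu$, the degree decides whether *any* eigenvector is. Above $N^{1/3}$ the community vector sits in a gap between two shells. Far below $N^{1/3}$ it is spread over a spectral window containing order $N/\mu^2$ eigenvalues.

Three limitations remain. First, we do not prove that an atom of $\nu_{\omega,\varphi}$ is carried by a single eigenvector. The existence of an informative eigenvector is therefore undecided for $3\kappa N^{1/3}<\mu<N^{1/3}\ln^2N$. Second, selecting the eigenvector in Theorem 11 uses the value of $\lambda_2$. Third, Theorem 13 is a statement about the eigenvectors of $A$ and does not exclude recovery by other methods.

## Appendix A. Technical proofs of Section 1

### A.1 Proof of Lemma 1

We use two published bounds. If $\mathsf Nf=nf$ in $L^2(\mathbb R^2)$, then
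$$\|f\|_\infty\le C\|f\|_2,\qquad\|f\|_4\le C(n+1)^{-1/12}\|f\|_2.\tag{9}$$
The first is in [13, §3.2]. The second is the case $p=4$, in dimension two, of the eigenfunction bounds of [14].

Define $f_n$ by $f_n(|u|^2)=\pi\Phi_n(u,u)$. Then $0\le f_n\le C$ by (9), and
$$k_n(x)=\kappa(1-b^2)\,b^ne^{|x|^2/2}f_n(\beta^2|x|^2).$$
For $0<t<1$, (1) gives $f_n(s)\le t^{-n}(1-t^2)^{-1}e^{-s(1-t)/(1+t)}$. Taking $t=1/2$ shows that $k_n(x)\le Che^{-|x|^2/(8h)}$ for $|x|^2\ge8C_0$. On the remaining disc, $\rho$ is comparable to Lebesgue measure. Parts 1 and 3 now follow from (9) by scaling.

For part 2, (1) and the generating function of the Laguerre polynomials give $f_n(s)=\sum_{k\le n}(-1)^kL_k(2s)e^{-s}$. Orthogonality yields $\int f_n^2=(n+1)/2$, while $\int f_n=n+1$. Therefore
$$\int_0^\infty\Big(f_n(s)-\tfrac12\mathbf 1_{s<2(n+1)}\Big)^2ds=\int_{2(n+1)}^\infty f_n(s)\,ds\le C(n+1)^{2/3}.\tag{10}$$
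For the last step, $t=e^{-n^{-1/3}}$ gives $f_n(2n+v)\le Cn^{1/3}e^{-vn^{-1/3}/3}$ when $n\ge1$ and $v\ge0$. Rescaling (10) proves part 2. ∎

### A.2 Proof of Lemma 2

We use the matrix Bernstein inequality with intrinsic dimension [15, Theorem 7.7.1]. Let the $Z_i$ be independent, centred and self-adjoint, with $\|Z_i\|\le r$ and $\sum\mathbb EZ_i^2\preceq\mathcal V$. Then, for $t\ge\|\mathcal V\|^{1/2}+r/3$,
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{Tr}\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{t^2/2}{\|\mathcal V\|+rt/3}\Big).$$
It extends to our operators by finite-rank approximation. The centred versions of $y_iy_i^\top$, with $r=1$ and $\mathcal V=\Lambda$, give the bound on $\|S-\Lambda\|$.

There are $O(1/h)$ shells with $\Lambda_n\ge c\mu/2$, spaced by at least $c'\Delta$. By Lemma 1(1) and $\sum_nk_n=\kappa$,
$$y_x^\top D^{-1}y_x=\sum_n\frac{k_n(x)}{|\Lambda_n-z|}\le\frac{Ch}{\delta(z)}+\frac{Ch\ell}\Delta+\frac C\mu\le\frac{C\ell}\mu=:r.$$
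Apply the inequality to the centred versions of $D^{-1/2}y_iy_i^\top D^{-1/2}$, with $\mathcal V=r\Lambda D^{-1}$. Here $\|\mathcal V\|\le C\ell/\delta(z)$ and $\operatorname{Tr}\mathcal V/\|\mathcal V\|\le CN$. So w.o.p.
$$\|D^{-1/2}(S-\Lambda)D^{-1/2}\|\le C\ell/\sqrt{\delta(z)}=o(1).$$
Since $D^{-1/2}(\Lambda-z)D^{-1/2}$ is unitary, a Neumann series finishes the proof. Removing a term changes the last norm by at most $r$. ∎

### A.3 Proof of Lemma 4

The cotangent maps the lower half-plane to the upper one, so $\mathcal C$ is preserved. For $\operatorname{Im}w\le-y<0$,
$$|\cot w-i|\le\frac2{e^{2y}-1},\qquad|\cot'w|\le\frac1{\sinh^2y}.$$
The uniform measure on the sphere $|x|^2+|p|^2=r_0^2$ is invariant under the oscillator flow, and its $x$-marginal is uniform on the disc. Both averages in (5) are contractions of $L^2$ for this measure. Hence $\mathcal F$ has Lipschitz constant at most $C/(\omega\sinh^2(\pi\eta/\omega))$ on $\mathcal C$, which is small for large $\eta$. If $\omega=0$, $\mathcal F$ is constant.

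Iterate the map from any fixed element of $\mathcal C$. The $\rho$-integrals of the iterates are analytic and locally uniformly bounded on $\mathbb C_+$. By Vitali's theorem they converge there to an extension of $\mathfrak u$, with $\operatorname{Im}\mathfrak u\le0$. This function stays bounded as $\eta\to\infty$. So $1/(\mathfrak u-\zeta)$ is the Stieltjes transform of a probability measure.

**Part 1.** Here $\mathfrak u=\int(V-\Sigma-i\Gamma)\,d\rho$. Since $e^{-|X_1|^2/2}$ is uniform on $(0,1)$, this equals $t_0-i\Gamma_0$.

**Part 2.** If $\operatorname{Im}U\le-\Gamma/2$, then $\operatorname{Im}\overline U_{x,p}\le-\pi\kappa\tau/2$. The cotangent is then within $2/(e^{\pi^2/6}-1)<1/2$ of $i$. So the condition $\operatorname{Im}U\le-\Gamma/2$ is preserved by the iteration, for every $\zeta\in\mathbb C_+$. Hence $\operatorname{Im}\mathfrak u\le-\Gamma_0/2$, and the Stieltjes transform is bounded by $2/\Gamma_0$.

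**Part 3.** Along an orbit, $r_0^2-|x(t)|^2=\frac{r_0^2}2(1+a\cos(2t+t_1))$ for some $a\in[0,1]$. So $\overline\Sigma_{x,p}$ is uniformly bounded. Write $U=V-\Sigma-\Gamma\psi$. For a small fixed $\epsilon$, large $\omega$ and complex $|\zeta|<\epsilon\omega$, the iteration is a contraction of the ball $\|\psi-\cot(\pi\varphi/\omega)\|_\infty\le1$.

Starting from the centre of the ball, we see that $\mathfrak u$ extends analytically to the disc $|\zeta|<\epsilon\omega$. The extension is bounded independently of $\omega$ and is real on the real axis. Thus $\mathfrak u(t)=t$ has a real root $t=O(1)$, at which $\mathfrak u'(t)=O(1/\omega)$ by Cauchy's estimate. This root is an atom of mass $1/(1-\mathfrak u'(t))$. ∎

### A.4 Proof of Lemma 6

Let $z$ lie on the segment in (7), and put $f(x)=x/(|x|^2+\mu^{-2})$. Then
$$|f(x)|\le\frac1{|x|},\qquad\operatorname{div}f\ge0,\qquad0\le1-x\cdot f(x)\le\frac1{\mu|x|}.$$
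Note that $\mathbb E|X_1|^{-1}<\infty$, and that $\mathbb E\operatorname{div}f(X_1)=\mathbb E[X_1\cdot f(X_1)]=1-O(1/\mu)$.

**An exact identity.** Translating all the points leaves $K$ unchanged, so
$$\sum_j\nabla_{X_j}G_{11}=-\sum_j\nabla V(X_j)\,G_{1j}^2.$$
For $j\ne1$, $G_{11}-G_{1j}^2/G_{jj}$ is a resolvent entry of the minor without $j$, and so is independent of $X_j$. For $j=1$ it vanishes. Gaussian integration by parts in $\sum_j\mathbb E[X_j\cdot f(X_1)\,G_{11}]$ therefore gives
$$\mathbb E\sum_jf(X_1)\cdot\Big(\frac{X_j}{G_{jj}}+\nabla V(X_j)\Big)G_{1j}^2=\mathbb E\big[\operatorname{div}f(X_1)\,G_{11}\big].\tag{11}$$

**The function $m$ is nearly constant.** Multiply (11) by $-1/z$. By (7), the right side becomes $z^{-2}(1+O(\ell^{10}/\mu))$. Since $\max_j|X_j|\le\ell$ w.o.p., the bracket on the left becomes $X_j+O(\ell^{11}/\mu)$.

We next replace $X_j$ by $X_1$. Let $\mathbf X$ be the diagonal matrix of either coordinate of the points. Then $[\mathbf X,G]=G[K,\mathbf X]G$, and $\|[K,\mathbf X]\|\le C\Delta$ by (3). By Cauchy–Schwarz,
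$$\sum_j|X_j-X_1|\,|G_{1j}|^2\le C\Delta\|Ge_1\|^2.$$
Altogether,
$$|m'(z)|=\big|\mathbb E(G^2)_{11}-z^{-2}\big|\le\frac{C\ell^{10}}{\mu^2}\Big(\Delta+\frac{\ell^{11}}\mu\Big)\le\frac C{\ell^6\mu^2}.$$
The segment has length $O(\ell^5)$. It is therefore enough to find the limit of $z_*^2m(z_*)$.

**The value at $z_*$.** Expand $G(z_*)=G_*-G_*\mathbf VG_*+G_*\mathbf VG(z_*)\mathbf VG_*$. By (2) and Lemma 2, w.o.p.,
$$z_*^2\big(G_{11}(z_*)+1/z_*\big)=z_*\,y_1^\top(\Lambda-z_*)^{-1}y_1-V(X_1)+O(\ell^{-1/2}).$$
The first term has mean $\kappa z_*\mathbb E(\Lambda_{\mathbf n}-z_*)^{-1}$, where $\mathbb P(\mathbf n=n)=(n+1)(1-b)^2b^n$.

Realise $\mathbf n$ as $\lfloor-h^{-1}\ln\xi_1\rfloor+\lfloor-h^{-1}\ln\xi_2\rfloor$, with $\xi_1,\xi_2$ independent and uniform on $(0,1)$. Then $|\Lambda_{\mathbf n}-\mu\xi_1\xi_2|\le C\Delta$. Since $\xi_1\xi_2$ has a bounded density near $\tau$, replacing $\Lambda_{\mathbf n}$ by $\mu\xi_1\xi_2$ costs $O(\Delta\ell^{-5})$. Integrating over $\xi_2$ gives the limit
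$$\kappa\tau\,\mathbb E\Big[\xi_1^{-1}\log\Big(1-\frac{\xi_1}{\tau+i0}\Big)\Big]=\int(\Sigma+i\Gamma)\,d\rho.$$
Since $\omega=0$ here, this proves the lemma. ∎

### A.5 Proof of Lemma 7

Let $L$ denote any factor of the form $C\ell^C$. In this regime $h$ and $1/\mu$ both equal $N^{-1/3}$ up to such factors.

Put $\alpha_i=z/(z-V(X_i))$. Since $V>0$, we have $\operatorname{Im}\alpha_i\le0$. So
$$\mathcal R=\Big(\sum_i\alpha_iy_iy_i^\top-z\Big)^{-1}$$
has norm at most $1/\eta$. Let $\mathcal R'$ omit the term $i=1$, and let $\mathcal R''$ omit $i=1,2$. Define
$$q(x)=y_x^\top\mathcal R'y_x,\qquad g(x)=\lambda_2\,\mathbb Eq(x).$$
Then $g$ is analytic in $\zeta$ and $\operatorname{Im}g\ge0$. The Schur complement and Woodbury formulas give
$$G_{11}=\big(V(X_1)-z-zq(X_1)\big)^{-1}.\tag{12}$$

**A priori bounds.** Let $D=|\Lambda-z_*|$, $R_*=(S-z_*)^{-1}$ and $E=R_*^{-1}-\mathcal R^{-1}$. W.o.p., $\|E\|\le C\ell^5$. We have $\mathcal R=R_*+R_*(E+E\mathcal RE)R_*$, so Lemma 2 gives $\|D^{1/2}\mathcal RD^{1/2}\|\le L$. The same holds for $\mathcal R'$ and $\mathcal R''$.

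In particular, w.o.p. and for all $x$, we have $|q(x)|\le L/\mu$ and $\|\mathcal R'y_x\|^2\le L/\mu$. Hence $\|g\|_\infty\le L$. Expanding (12) proves the formula for $z^2m(z)$.

**Concentration.** Put $u=\mathcal R''y_x$, so that $\|D^{1/2}u\|^2\le L/\mu$ w.o.p. The Efron–Stein inequality and the Sherman–Morrison formula give
$$\operatorname{Var}q(x)\le CN\,\mathbb E|y_2^\top u|^4+N^{-10}=\frac CN\,\mathbb E\|\Lambda^{1/2}u\|_{L^4(\rho)}^4+N^{-10}.$$
Split $u=u_1+u_2$, where $u_1$ is the part in the shells with $\Lambda_n\in[\lambda_2/2,(\lambda_2+\mu)/2]$. By Lemma 1(3) and Cauchy–Schwarz over these shells,
$$\|\Lambda^{1/2}u_1\|_4^2\le Ch^{-1/3}\,\|D^{1/2}u\|^2\sum_n\frac{\Lambda_n}{|\Lambda_n-z_*|}\le\frac{Lh^{-4/3}}\mu.$$
For the other part, $\|u_2\|\le L/\mu$. Its contribution to the variance is at most $C\mu\,\mathbb E\|u_2\|^4\le L\mu^{-3}$. As $N\asymp\Delta h^{-3}$, we obtain
$$\sup_x\operatorname{Var}q(x)\le Lh^{1/3}\mu^{-2}.\tag{13}$$

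**The equation.** Let $U=V-g$. By (12),
$$\frac{\alpha_1}{1+\alpha_1q(X_1)}=-zG_{11}=1+\frac{U(X_1)}{\lambda_2}+\varepsilon,$$
where $\mathbb E[|\varepsilon|^2\mid X_1]\le Lh^{1/3}\mu^{-2}$ by (13). Take expectations in $I+z\mathcal R=\sum_i\alpha_iy_iy_i^\top\mathcal R$, and use $y_1^\top\mathcal R=y_1^\top\mathcal R'/(1+\alpha_1q(X_1))$. This gives
$$R_U^{-1}\,\mathbb E\mathcal R'=I+z\,\mathbb E(\mathcal R-\mathcal R')-N\,\mathbb E[\varepsilon\,y_1y_1^\top\mathcal R'].$$
Put $a=R_Uy_x$. This vector is deterministic, and $\|a\|^2\le L/\mu$ by (8). Since $\mathcal R-\mathcal R'=zG_{11}\mathcal R'y_1y_1^\top\mathcal R'$,
$$\frac{|g(x)-F[U](x)|}{\lambda_2}\le C\mu\,\mathbb E\big|(y_1^\top\mathcal R'a)(y_1^\top\mathcal R'y_x)\big|+N\,\mathbb E\big|\varepsilon\,(y_1^\top a)(y_1^\top\mathcal R'y_x)\big|+N^{-10}.$$
For $v$ independent of $X_1$, we have $\mathbb E|y_1^\top v|^2\le(\mu/N)\,\mathbb E\|v\|^2$. By Cauchy–Schwarz, the two main terms are at most $L\mu/N$ and $Lh^{1/6}/\mu$. Both are $o(1/\mu)$, uniformly in $x$. ∎

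### A.6 Proof of Lemma 8

**Step 1: the case $U=0$.** We have $F[0]=\lambda_2\sum_nk_n/(\Lambda_n-z)$. For large $C_0$, the terms with $n>C_0/h$ sum to a uniformly bounded function with $L^1(\rho)$ norm $O(C_0e^{-C_0})$. They can be discarded by letting $C_0\to\infty$ at the end.

In the other terms, replace $k_n$ by its approximation from Lemma 1(2). This costs $O(h^{1/6}\ell)=o(1)$ in $L^2(\rho)$. Write $z=\mu b^{s+1}$, using the principal logarithm. What remains is
$$(\kappa\tau+o(1))\,e^{|x|^2/2}\sum_{|x|^2/(2h)<n\le C_0/h}\frac h{1-e^{h(n-s)}}.$$
The summand is $1/(s-n)$ plus $h$ times a smooth function of $h(n-s)$. Use the partial fraction expansion of the cotangent for the first piece and a Riemann sum for the second. For $|x|\ne r_0$ and $|x|^2<2C_0$, the sum equals
$$\mathrm{p.v.}\int_{e^{-C_0}}^{e^{-|x|^2/2}}\frac{dy}{y-\tau}+\pi\cot(\pi s)\,\mathbf 1_{|x|<r_0}+o(1).$$
It is bounded by $C+\big|\ln\big||x|^2-2h\operatorname{Re}s\big|\big|$, whose square is uniformly integrable.

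If $\omega>0$, then $s-n_0\to(\varphi-\zeta)/\omega$. If $\omega=0$, then $\operatorname{Im}s\to-\infty$. In both cases $F[0]\to\mathcal F[0]$ in $L^2(\rho)$. The argument is unchanged if $\zeta$ depends on $x$ within a compact subset of $\mathbb C_+$.

**Step 2: the case $\omega=0$.** Fix $x$ and let $c=U(x)$, viewed as a constant potential. Up to a factor $1+o(1)$, $F[c](x)$ is $F[0](x)$ evaluated at $\zeta-c+o(1)$. By Step 1, it suffices to prove $|F[U](x)-F[c](x)|\le C\Delta$.

We have
$$\Lambda^{1/2}R_cy_x=N^{-1/2}\sum_n\phi_n\Psi_n(\cdot,x),\qquad\phi_n=\frac{\Lambda_n}{\Lambda_n(1+c/\lambda_2)-z}.$$
Multiplying this kernel by a coordinate of $\cdot-x$ gives the kernel of the commutator of that coordinate with $N^{-1/2}\sum\phi_n\Pi_n$. A coordinate maps shell $n$ into the shells $n\pm1$, with norm at most $C\sqrt{h(n+1)}$. Also,
$$|\phi_n-\phi_{n\pm1}|\le\frac{C\Delta\Lambda_n}{|\Lambda_n-z|},\qquad h(n+1)\Lambda_n\le\mu.$$
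Since $U$ is Lipschitz and $\Lambda_n\Psi_n(x,x)=Nk_n(x)$, it follows that
$$\|(U-c)\Lambda^{1/2}R_cy_x\|^2\le C\Delta^2\mu\sum_n\frac{k_n(x)}{|\Lambda_n-z|^2}\le C\Delta^2.$$
The resolvent identity and (8) give the required bound.

From now on, $\omega>0$.

**Step 3: the projection kernel near the diagonal.** We claim that, for fixed $\mathbf b\in\mathbb R^2$ and $n=n_0+O(1)$,
$$2\pi\,\Phi_n(\beta x+\mathbf b/\beta,\beta x)\longrightarrow\mathbf 1_{|x|<r_0}\,\mathbb E_pe^{i\mathbf b\cdot p}\qquad\text{in }L^2_{\rm loc}(dx).\tag{14}$$
Put $s=|\beta x+\mathbf b/(2\beta)|^2$ and $s'=|\mathbf b|^2/(4\beta^2)$. Let $(\mathcal Sf)_n=\sum_{m<n}f_m$. On generating functions, $\mathcal S$ is multiplication by $t/(1-t)$. So (1) gives
$$\pi\Phi_n(\beta x+\mathbf b/\beta,\beta x)=e^{-s'}\sum_{r\ge0}\frac{(-2s')^r}{r!}(\mathcal S^rf)_n(s).$$
We have $h^r(\mathcal S^rf)_n\le C(hn)^r/r!$. By (10), this quantity converges in $L^2_{\rm loc}$ to $\frac1{2\,r!}\big(\frac{r_0^2-|x|^2}2\big)^r\mathbf 1_{|x|<r_0}$. For $|x|<r_0$, the sum over $r$ is then the power series of $\frac12J_0\big(|\mathbf b|\sqrt{r_0^2-|x|^2}\big)$. This proves (14).

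**Step 4: products of shells.** Write $\Pi'_j=\Pi_{n_0+j}$, and let $\widehat U_{x,p}(m)$ be the Fourier coefficients of $U_{x,p}$. We claim that, for fixed $j_0,\dots,j_k$,
$$\lambda_2\,y_x^\top\Pi'_{j_0}U\Pi'_{j_1}\cdots U\Pi'_{j_k}y_x\longrightarrow\frac\omega\pi\,\Gamma(x)\,\mathbb E_p\prod_{m=1}^k\widehat U_{x,p}(j_{m-1}-j_m)\tag{15}$$
in $L^2(\rho)$. The left side is uniformly bounded by Lemma 1(1), so local convergence suffices.

Transfer the operators to $L^2(\mathbb R^2)$, where $U$ acts as $U(u/\beta)$. The left side of (15) is $(2\pi\omega\kappa\tau+o(1))e^{|x|^2/2}$ times the kernel of the product at $(\beta x,\beta x)$. The product is the average over $t_1,\dots,t_k\in[0,2\pi]$ of
$$\Big[\prod_{m=1}^ke^{-i(j_{m-1}-j_m)t_m}\,e^{it_m\mathsf N}Ue^{-it_m\mathsf N}\Big]\Pi'_{j_k}.$$
Write the $m$-th factor $U$ as an absolutely convergent integral of plane waves $e^{i\xi_m\cdot u/\beta}$. Since $e^{it\mathsf N}ue^{-it\mathsf N}=u\cos t-i\nabla\sin t$, the conjugated plane waves multiply to
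$$e^{iO(h)}\,e^{i\mathbf a\cdot u/\beta}\,e^{\mathbf b\cdot\nabla/\beta},\qquad\mathbf a=\sum_m\xi_m\cos t_m,\quad\mathbf b=\sum_m\xi_m\sin t_m.$$
After composition with $\Pi'_{j_k}$, the diagonal kernel is $e^{iO(h)}e^{i\mathbf a\cdot x}\Phi_{n_0+j_k}(\beta x+\mathbf b/\beta,\beta x)$. It is uniformly bounded by (9). Since $\mathbf a\cdot x+\mathbf b\cdot p=\sum_m\xi_m\cdot(x\cos t_m+p\sin t_m)$, (14) and dominated convergence give (15).

**Step 5: summation.** First let $\eta\ge C(1+\|U\|_\infty)$. By (8), the Neumann series for $F[U]-F[0]$ converges geometrically, uniformly in $x$ and in large $N$. In each term, restrict every $R_0$ to the shells with $|n-n_0|\le M$. The omitted part $R_0^>$ satisfies
$$\|R_0^>\|\le C/M,\qquad\mu\|R_0^>y_x\|^2\le C/M+o(1).$$
Apply (15) and then let $M\to\infty$. With $a_j=(\varphi-\zeta-j\omega)^{-1}$, we get
$$F[U]-F[0]\longrightarrow\frac\omega\pi\,\Gamma(x)\,\mathbb E_p\sum_{k\ge1}(-1)^k\sum_{j_0,\dots,j_k}a_{j_0}\prod_{m=1}^k\widehat U_{x,p}(j_{m-1}-j_m)\,a_{j_m}.$$
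The inner series is the value at $t=0$ of the continuous function $\psi_U-\psi_0$. Here $\psi_U$ is the $2\pi$-periodic solution of
$$\big(i\omega\partial_t+\varphi-\zeta+U_{x,p}(t)\big)\psi_U=2\pi\delta_0.$$
Put $\vartheta=\frac\pi\omega(\varphi-\zeta+\overline U_{x,p})$. Integrating over one period gives $\psi_U(0^-)=e^{2i\vartheta}\psi_U(0^+)$, and the jump at $0$ is $2\pi/(i\omega)$. The mean of the two one-sided values is therefore $\frac\pi\omega\cot\vartheta$. Hence the limit above is $\mathcal F[U]-\mathcal F[0]$.

Finally, by (8), $F[U]-F[0]$ is a locally bounded family of analytic $L^2(\rho)$-valued functions on $\{\eta>1\}$. Vitali's theorem extends the convergence to this whole half-plane. ∎

## Appendix B. Technical proofs of Section 2

### B.1 Proof of Lemma 9

On the event (3), $\sum_js_{ij}\le C\mu$ and $\|Q\|\le C\mu$. Apply the matrix Bernstein inequality edge by edge. For $W$, take $r=1$ and $\mathcal V=C\mu I$. For $QWQ$, take $r=C\mu$ and $\mathcal V=C\mu^2Q^2$, which is valid because
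$$(uv^\top+vu^\top)^2\preceq2\|v\|^2uu^\top+2\|u\|^2vv^\top.$$

For the second moments, expand
$$Wu=\sum_{i\ne j}W_{ij}u_je_i,\qquad(W^2-T)u=\sum_{i,j,k\text{ distinct}}W_{ij}W_{jk}u_ke_i+\sum_{i\ne j}(W_{ij}^2-s_{ij})u_ie_i.$$
In each expansion, every random coefficient occurs twice, and distinct coefficients are orthogonal. The second moments of the three types of coefficient are at most $s_{ij}$, $s_{ij}s_{jk}$ and $s_{ij}$. Apply $M$ and sum. ∎

### B.2 Proof of Lemma 12

Let $\Pi$ be the spectral projection of $Q$ on $[\lambda_2-\mu^{3/4},\lambda_2+\mu^{3/4}]$. We first show that, w.o.p.,
$$\max_i\|\Pi Qe_i\|^2\le C\ell\mu^{3/4},\qquad\text{and hence}\qquad\max_i\|\Pi e_i\|^2\le C\ell\mu^{-5/4}.\tag{16}$$

Fix $i$ and a unit vector $u$ in the range of $\Pi$. Let $\chi$ be a $\sqrt\mu$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ within distance $\mu^{-1/2}$ of $X_i$ and to $0$ beyond distance $2\mu^{-1/2}$. We view it as a diagonal matrix. W.o.p. it has at most $CN/\mu$ nonzero entries.

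Put $z'=\lambda_2+i\mu^{3/4}$. Then
$$(K-z')\chi u=\chi(Q-z')u-\chi(Q-K)u+[K,\chi]u.$$
We have $\|(Q-K)u\|_\infty\le C\mu/\sqrt N$. Together with (3), this bounds the norms of the three terms by $2\mu^{3/4}$, $C\sqrt\mu$ and $C\Delta\sqrt\mu$. By (2),
$$|(K\chi u)_i|\le\|K(K-z')^{-1}e_i\|\,\|(K-z')\chi u\|\le C\sqrt\ell\,\mu^{3/8}.$$
Moreover, $|(Qu)_i-(K\chi u)_i|\le C\mu/\sqrt N+\sqrt Ne^{-\gamma/\mu}=o(1)$. This proves (16).

Now let $u=\widetilde Gv$ and $\xi=z^{-1}(QW+W^2-T)u$. A direct computation gives
$$(A-z)\Big(u+\frac{Wu}z\Big)=v+\xi+\Big(\frac Tz-\kappa-p_1-\mathbf V\Big)u-(\kappa+p_1)\frac{Wu}z.\tag{17}$$
Since $p_1\to0$, (3) gives
$$T_{ii}=\lambda_1+\mu(1-\kappa/2)e^{-|X_i|^2/2}+o(\mu).$$
By (4), the matrix in parentheses on the right of (17) thus has norm $o(1)$. W.o.p., so does $W/z$. It remains to bound $(A-z)^{-1}\xi$.

By Lemma 9 and (16),
$$\mathbb E'\|\xi\|^2\le C\|u\|^2,\qquad\mathbb E'\|\Pi\xi\|^2\le C\ell\mu^{-1/4}\|u\|^2.$$
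The resolvent identity between $A$ and $Q$ gives, w.o.p.,
$$\|(A-z)^{-1}(I-\Pi)\|\le C(1+\|W\|)\,\mu^{-3/4}\le C\sqrt\ell\,\mu^{-1/4}.$$
Let $\Omega_N$ be the intersection of the w.o.p. events used above. Splitting $\xi=\Pi\xi+(I-\Pi)\xi$, we get
$$\mathbb E'\big[\mathbf 1_{\Omega_N}\|(A-z)^{-1}\xi\|^2\big]\le C\ell\mu^{-1/4}\|u\|^2.$$
Applying $(A-z)^{-1}$ to (17) finishes the proof. ∎
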